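# Layer-wise Learning Rates Are Universal: A Müntz Theorem for the Weighted Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted Neural Tangent Kernel (WNTK) describes a wide network in which every layer has its own learning rate. Its weights are real numbers, and training requires only that the weighted sum of the layer-wise kernels be positive definite. In this paper, we ask which kernels a plain ReLU network can acquire from these weights alone, and which layers must be trainable. Suppose that only the output layer and the layers indexed by a set $S$ are trained. We prove: i) if $\sum_{l\in S}l^{-1/2}=\infty$, every continuous dot-product kernel on the sphere is a uniform limit of strictly positive definite WNTKs, and ii) if the series converges, every uniform limit is real-analytic on $(-1,1)$. We also show that the Sobolev spaces that arise as the reproducing kernel Hilbert space of a WNTK on $\mathbb S^{d-1}$ are exactly $H^{d/2+m}$, $m=0,1,2,\dots$. Nonnegative learning rates give only $m=0$ and $m=1$.

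## 1. Introduction

The Neural Tangent Kernel (NTK) governs the training of a wide neural network (Jacot et al., 2018). For ReLU networks it is rigid: on the sphere, adding layers does not change the smoothness of its reproducing kernel Hilbert space (RKHS) (Bietti & Bach, 2021).

Tan et al. (2021) gave layer $l$ of an $L$-layer network its own learning rate $\eta a_l$ and obtained the layer-wise WNTK

$$\mathcal A=\sum_{l=1}^L a_l\,\Theta^{(L)}_l, \tag{1}$$

where $\Theta_l^{(L)}$ is the contribution of layer $l$ to the NTK. They observed that adjacent layers contribute slightly different kernels, and that freezing a layer is a choice of weight. Neither their definition nor their weight update constrains the sign of $a_l$. A layer with $a_l<0$ performs gradient ascent, and this can amplify the small differences between layers. We therefore ask:

*Which positive definite kernels can be produced by (1), and which layers have to be left unfrozen to produce them?*

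Our contributions are as follows:

1. After a change of variable, all layer-wise kernels are integer translates of one function, up to a common factor (**Theorem 1**).

2. The layers in $S$, together with the output layer, approximate every dot-product kernel if and only if $\sum_{l\in S}l^{-1/2}=\infty$ (**Theorems 2 and 3**). Thus the layers indexed by perfect squares suffice, and those indexed by cubes do not.

3. We determine which Sobolev spaces are the RKHS of a WNTK. Arbitrarily high smoothness occurs (**Theorem 4**).

4. We check that wide networks trained with these signed rates converge to the WNTK predictor (**Theorem 5**), and we give the construction of the rates (**Algorithm 1**).

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 presents the theorems and Section 5 the construction. Complete proofs of Theorems 1–4 are in the Appendix.

## 2. Related Work

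The ReLU NTK has the RKHS of the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021; Bietti & Bach, 2021). Holzmüller & Schölpple (2026) treat a wide class of activations and show that the smoothness of the activation fixes the Sobolev order. For our network with $L\ge3$, these results give $H^{d/2}$ when all layers are trained equally, and $H^{d/2+1}$ when only the last is trained. Martens et al. (2021) also discuss training subsets of layers.

The closest result is that of Simon et al. (2022). By designing the activation, they realize exactly, as an NTK, every summable power series in $x^\top x'$ with nonnegative coefficients. They note that fully connected networks give no other NTKs. Our universality is approximate, but it keeps the ReLU network and reaches a strictly larger class. For example, $d(x^\top x')^2-1$ is a kernel on $\mathbb S^{d-1}$ at uniform distance at least $1$ from all such series. Geifman et al. (2024) modify the spectrum through a preconditioner built from the training set, which leaves the final predictor unchanged.

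Hayou et al. (2019) and Terjék & González-Sánchez (2025) study the NTK at large depth. The latter obtain the expansion (5) below and the logarithmic correction to its real orbits. We use the classical Fatou coordinate of that map (Milnor, 2006, §10) in the complex plane.

Our dichotomy is modeled on the theorems of Müntz, Szász and Clarkson–Erdős. For the fractions $1/(w+l)$, the exponent $1/2$ is a case of the classical criterion for rational approximation with prescribed poles; see Borwein & Erdélyi (1995) for these results. Zalik (1978) proved Müntz-type theorems for other translates. We borrow the standard duality argument for density, and the Remez inequality of Borwein & Erdélyi (1997).

## 3. Recap of WNTK

Inputs lie on $\mathbb S^{d-1}$, with $d\ge2$ fixed. The network has hidden width $N$, a scalar output $f=f^{(L)}$, and independent standard Gaussian weights:

$$f^{(1)}=W^{(1)}x,\qquad f^{(l)}=\sqrt{2/N}\;W^{(l)}\,\mathrm{ReLU}(f^{(l-1)}).$$

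Write $u=x^\top x'=\cos\phi$, $t=\|x-x'\|=2\sin(\phi/2)$ and $s=3\pi/t$. Let

$$\kappa(\cos\phi)=\cos\phi+\frac{\sin\phi-\phi\cos\phi}{\pi},\qquad \kappa'(\cos\phi)=1-\frac\phi\pi .$$

As $N\to\infty$, the layer-wise kernels are given by

$$\Sigma^{(1)}=u,\qquad \Sigma^{(l+1)}=\kappa(\Sigma^{(l)}),\qquad \Theta_l^{(L)}=\Sigma^{(l)}\prod_{j=l}^{L-1}\kappa'(\Sigma^{(j)}).$$

The normalization of Tan et al. multiplies all of these by one positive constant. For a set $S$ of positive integers, let $\mathcal W_L(S)$ be the space of functions (1) with real weights and $a_l=0$ for $l\notin S\cup\{L\}$.

For continuous $F$ on $[-1,1]$, we write $F\succeq0$ if $F(x^\top x')$ is positive semidefinite on $\mathbb S^{d-1}$. Let $\mu_k(F)$ be its eigenvalue on spherical harmonics of degree $k$. Then $F\succeq0$ if and only if all $\mu_k(F)\ge0$, and in that case the Gegenbauer series of $F$ converges uniformly (Schoenberg, 1942). The RKHS is $H^\alpha(\mathbb S^{d-1})$ if and only if $\mu_k\asymp(1+k)^{-2\alpha}$.

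Let $M_m$ be the Matérn function of order $m+\frac12$, with $M_m(0)=1$. It is a polynomial times $e^{-t}$, and $M_0=e^{-t}$. Its odd derivatives of order below $2m$ vanish at $0$. Its radial Fourier transform on $\mathbb R^d$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2-m}$, and $\mu_k(M_m(bt))\asymp(1+k)^{-d-2m}$ for each $b>0$ (Hubbert et al., 2023).

## 4. Theory: Kernels Reachable by Layer-wise Weights

### 4.1. Layer-wise Kernels as Translates

**Theorem 1 (Translation Structure).** *There is an increasing homeomorphism $\psi:[1,\infty)\to[-1,1)$, real-analytic with $\psi'>0$ on $(1,\infty)$, such that $\psi(z+1)=\kappa(\psi(z))$. Put*

$$D=9\pi^2/\psi',\qquad V=\psi D,\qquad U=3\pi/\sqrt{2-2\psi},$$

*with $D(1)=0$ by continuity. In the coordinate $w\ge0$ defined by $u=\psi(w+1)$,*

$$\Theta_l^{(L)}=\frac{V(w+l)}{D(w+L)}. \tag{2}$$

*For some $R>1$, the functions $U,D,V$ extend holomorphically to $\Omega=\{\zeta^2:\operatorname{Re}\zeta>\sqrt R\}$. Uniformly on $\Omega$,*

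$$U=z+O(|z|^{1/4}),\qquad D,V=z^3+O(|z|^{9/4}),\qquad V'''=6+\frac9z+O(|z|^{-7/4}), \tag{3}$$

$$V^{(j)}=9(-1)^{j-3}(j-3)!\,z^{2-j}\big(1+O_j(|z|^{-3/4})\big)\qquad(j\ge4). \tag{4}$$

**Proof Sketch.** One layer acts on $s$ by

$$g(s)=s+1+\frac{3}{2s}+O(s^{-2}). \tag{5}$$

The Fatou coordinate conjugates $g$ to $z\mapsto z+1$, and the product defining $\Theta_l^{(L)}$ then telescopes. See Appendix A.2.

To leading order $V$ is a cubic, whose translates span only four dimensions. Universality comes from the small term $9/z$ in $V'''$.

### 4.2. Which Layers Must Be Trained

**Theorem 2 (Universality).** *Suppose that $\sum_{l\in S}l^{-1/2}=\infty$. For every continuous $F\succeq0$ and every $\varepsilon>0$, there is a finite $S_0\subset S$ with the following property. For all sufficiently large $L$, some $\mathcal A\in\mathcal W_L(S_0)$ is strictly positive definite on $\mathbb S^{d-1}$ and satisfies $\|\mathcal A-F\|_\infty\le\varepsilon$.*

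**Proof Sketch.** A functional that annihilates the translates gives a holomorphic function on a half-plane with zeros at the points $\sqrt l$. These zeros violate the Blaschke condition, which yields density. Uniform closeness does not preserve positive definiteness. We therefore build in a positive margin at the two scales $t\approx1$ and $t\approx1/L$, and show that it dominates the error. See Appendix A.3.

**Theorem 3 (Rigidity).** *Suppose that $\sum_{l\in S}l^{-1/2}<\infty$. Then every function in the uniform closure of $\bigcup_L\mathcal W_L(S)$ is real-analytic on $(-1,1)$.*

**Proof Sketch.** In the variable $\sqrt w$, the Fourier transform of $V^{(7)}(w+l)$ is, after normalization, a compact perturbation of $e^{-\xi\sqrt l}$. The Remez inequality for these exponentials gives exponential decay, regardless of the size of the weights. See Appendix A.4.

In particular, in the convergent case no nonzero kernel that vanishes on an interval can be approximated, whatever the depth. The condition in Theorem 2 is therefore necessary.

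### 4.3. Attainable Smoothness

**Theorem 4 (Sobolev Spaces of WNTKs).**

*i) Let $m\ge2$ and $0<\varepsilon<1$. There are $J\in\mathbb N$ and $c>0$ such that, for all large $L$, some WNTK with nonzero weights only in the last $J$ layers satisfies*

$$(1-\varepsilon)M_m(cLt)\preceq\mathcal A\preceq(1+\varepsilon)M_m(cLt).$$

*ii) $H^\alpha(\mathbb S^{d-1})$ is the RKHS of some layer-wise WNTK of finite depth if and only if $\alpha-d/2\in\{0,1,2,\dots\}$.*

**Proof Sketch.** Differences of the last layers produce approximately every power of $y=L/(s+L)$ except $y^4$. At one particular bandwidth, the Matérn function has no $y^4$ term either. We approximate it there and cancel the unwanted singularities exactly. See Appendix A.5.

**Remark.** Negative weights are essential in both Theorems 2 and 4. Suppose that all $a_l\ge0$. For fixed $u<1$, (2) and (3) give $\Theta_l^{(L)}(u)=(l/L)^3+o(1)$ uniformly in $l$. Since $\sum a_l=\mathcal A(1)$, every uniform limit as $L\to\infty$ is constant. Also, $\partial_\phi\mathcal A|_{\phi=0}=-\pi^{-1}\sum(L-l)a_l$. By Appendix A.5, the only possible Sobolev order is then $d/2$, unless the output layer alone is trained.

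### 4.4. Equivalence between WNTK Regression and Training with Signed Rates

The equivalence theorem of Tan et al. assumes positive rates and a smooth activation. The usual lazy-training argument (Lee et al., 2019; Allen-Zhu et al., 2019) covers our setting as well.

**Theorem 5 (Equivalence).** *Fix $L$, real weights $a_l$, and data $(\mathcal X,\mathcal Y)$ such that $A=\mathcal A(\mathcal X,\mathcal X)$ is positive definite. Let $0<\eta<2/\lambda_{\max}(A)$. Train $f(\theta,\cdot)-f(\theta_0,\cdot)$ on half the sum of squared errors, with step size $\eta a_l$ in layer $l$. With probability tending to one as $N\to\infty$, the loss converges geometrically to zero. The final prediction at any fixed $x$ tends in probability to $\mathcal A(x,\mathcal X)^\top A^{-1}\mathcal Y$.*

**Proof.** The master theorem of Yang (2020, Theorem 7.2) gives three facts at initialization, for finitely many fixed inputs:

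- The empirical layer-wise kernels converge to $\Theta_l^{(L)}$.
- The empirical law of the entries of each hidden $f^{(l)}$ converges to $\mathcal N(0,1)$.
- The vectors $\sqrt N\,b^{(l)}$, where $b^{(l)}=\partial f/\partial\,\mathrm{ReLU}(f^{(l)})$, have bounded empirical fourth moments.

Also $\|W^{(l)}\|_{op}=O(\sqrt N)$ with probability tending to one.

Consider a ball of fixed radius about $\theta_0$. By forward induction, each $f^{(l)}$ moves by $O(1)$ in Euclidean norm on this ball, so only $o(N)$ entries change sign. By Cauchy–Schwarz, the initial $b^{(l)}$ has norm $o(1)$ on those entries. Backward induction then shows that $\nabla_\theta f$ changes by $o(1)$, uniformly on the ball. Thus $f$ minus its linearization is $o(1)$-Lipschitz there.

While the iterates stay in the ball, the residuals satisfy $e_{k+1}=(I-\eta A)e_k+o(\|e_k\|)$. They decay geometrically, and step $k$ has length $O(\|e_k\|)$ with a constant independent of the radius. Hence a large enough ball is never left. Summing the recursion gives $\eta A\sum e_k=-\mathcal Y+o(1)$, and the final prediction is $-\eta\,\mathcal A(x,\mathcal X)^\top\sum e_k+o(1)$. ∎

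## 5. Algorithm: Weight Construction

Let $\mathcal V(S)$ be the span of the functions $V(w+l)$, $l\in S$. By (2), the coefficients of $G\in\mathcal V(S)$ are the weights of the WNTK $G/D(w+L)$. Write $[l_0,\dots,l_j]V$ for the divided difference of $z\mapsto V(w+z)$. Let $\mathcal B$ be the Banach space of $G\in C^{d+2}[0,\infty)$ such that $(1+w)^{1+i}G^{(i)}(w)\to0$ at infinity for $i\le d+2$, with norm

$$\|G\|_{\mathcal B}=\max_{i\le d+2}\ \sup_{w\ge0}\,(1+w)^{1+i}|G^{(i)}(w)|.$$

**Algorithm 1 (Layer-wise Weights for a Target Kernel).**

**Input:** $S$, a kernel $F\succeq0$, tolerances $\varepsilon$ and $\gamma$, and a large depth $L$.

1. Choose $F_0\succeq\frac\varepsilon2e^{-t}$ within $3\varepsilon$ of $F$. It must be smooth in $\phi\in[0,\pi]$, constant near $\phi=\pi$, and equal to $F_0(1)-\varepsilon t+O(t^2)$. Put $\beta=2\pi\varepsilon$.
2. Pick $2\le l_0<l_1<l_2<l_3$ in $S$. Set $B_0=[l_0,l_1,l_2,l_3]V$, $B_1=\frac13[l_0,l_1,l_2]V$ and $B_2=\frac13[l_0,l_1]V$.
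3. Find $G\in\mathcal V(S)\cap\mathcal B$ within $\gamma$ of $F_0-F_0(1)+\beta(B_0-1)$ in $\mathcal B$.
4. **Output** the weights of

$$\mathcal A_L=(F_0(1)+\beta)\,\Theta_L^{(L)}+\frac{L^3G-\beta\,(L^3B_0+2L^2B_1+LB_2)}{D(w+L)}. \tag{6}$$

Steps 1–3 do not involve $L$, so the hidden-layer weights are polynomials in $L$ of degree at most three. Appendix A.3 shows that each step is possible, and that (6) proves Theorem 2 when $\gamma$ is small and $L$ is large.

## 6. Conclusion

Layer-wise learning rates can give a deep ReLU network approximately any dot-product kernel, and an RKHS of exactly any Sobolev order in $d/2+\{0,1,2,\dots\}$. The series $\sum_{l\in S}l^{-1/2}$ decides which freezing patterns keep the first property. The results are qualitative: the weights are large and depend on $d$, the width tends to infinity first, and we give no bound on the depth needed for a given accuracy.

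## A. Appendix

### A.1. Notations

- Constants $C$ never depend on $L$.
- $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$.
- $\rho(z)=(|z|+\operatorname{Re}z)/2=(\operatorname{Re}\sqrt z)^2$ is subadditive, and $\Omega=\{\rho>R\}$. In particular, $\Omega+[0,\infty)\subset\Omega$.
- $e=\mathcal O(\omega)$ means $|(\phi\partial_\phi)^ie|\le C\omega$ on $(0,\pi]$ for $0\le i\le r$. We take $r=d+2$ in A.3 and $r=d+2m+2$ in A.5. Such bounds can be multiplied.
- $\bar t=\|x+x'\|=2\cos(\phi/2)$. The relation $\pm e\preceq E$ means $|\mu_k(e)|\le\mu_k(E)$ for all $k$. The *reflection* $e(u)\mapsto e(-u)$ exchanges $t$ and $\bar t$. It multiplies $\mu_k(e)$ by $(-1)^k$, so it preserves this relation.

### A.2. Proof of Theorem 1

**Orbits.** We have

$$2-2\kappa(\cos\phi)=t^2-\tfrac2\pi(\sin\phi-\phi\cos\phi)=t^2-\tfrac{2}{3\pi}t^3+O(t^5).$$

This gives (5), a Laurent series with real coefficients that converges for large $|s|$. For $R_0$ large and $|s|\ge R_0/2$, it follows that

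$$|g(s)-s-1|\le\tfrac12,\qquad|\operatorname{Im}g(s)-\operatorname{Im}s|\le C|\operatorname{Im}s|\,|s|^{-2}.$$

Let $\delta(s)$ be the distance from $s$ to $(-\infty,0]$, so that $\delta^2=(\operatorname{Re}s)_+^2+(\operatorname{Im}s)^2$. Suppose that $\delta(s)>R_0$, and put $s_k=g^k(s)$. We claim that $\delta(s_k)\ge\delta(s)/2$ for all $k$. If this holds up to $k$, the real parts grow by at least $\frac12$ per step, so

$$\sum_{i\le k}|s_i|^{-n-2}\le C_n\,\delta(s)^{-n-1}\qquad(n\ge0). \tag{7}$$

The case $n=0$ gives $|\operatorname{Im}s_{k+1}|\ge(1-C/R_0)|\operatorname{Im}s|\ge|\operatorname{Im}s|/2$. This closes the induction.

**The Fatou coordinate.** Since $g(s)^{-i}-s^{-i}=-is^{-i-1}+O(s^{-i-2})$, we can choose real $b_1,b_2,\dots$ successively so that

$$\Phi_n(s)=s-\tfrac32\log s+\sum_{i=1}^nb_is^{-i}\quad\text{satisfies}\quad\Phi_n\circ g-\Phi_n-1=O(s^{-n-2}).$$

By (7), $\Phi(s)=\lim_k(\Phi_n(s_k)-k)$ is holomorphic on $\{\delta>R_0\}$. It does not depend on $n$, and

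$$\Phi\circ g=\Phi+1,\qquad\Phi=\Phi_n+O(\delta^{-n-1}).$$

By Cauchy's estimates on unit discs, $\Phi'$ has an asymptotic power series $1-\frac3{2s}+\cdots$ in the region $\delta(s)\ge|s|^{1/2}$. This series can be differentiated term by term.

**The function $\psi$.** The map $\kappa$ is increasing, its iterates tend to $1$, and it is analytic with $\kappa'>0$ on $(-1,1)$. Define $z(u)=\Phi(s(\kappa^k(u)))-k+c_0$ for any large $k$, with $c_0$ chosen so that $z(-1)=1$. Its inverse is the required $\psi$. We have $\Sigma^{(l)}=\psi(w+l)$, and differentiating the functional equation gives $\kappa'(\psi(z))=D(z)/D(z+1)$. This proves (2).

**Continuation.** For $z\in\Omega$ we have $\delta(z)\ge\sqrt{R|z|}$. Take $R$ large. On the disc $|s-z|\le|z|^{1/2}$ we then have $\delta(s)\ge|s|^{1/2}$ and $\Phi(s)+c_0-s=O(\log|z|)$. By Rouché's theorem, $\Phi(s)+c_0=z$ has exactly one solution in this disc. The solution continues $U$ holomorphically, and $U(z)=z+O(\log|z|)$.

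Since $\psi=1-9\pi^2/(2U^2)$, in the variable $s=U(z)$ we have

$$D=s^3\Phi'(s),\qquad V=\big(s^3-\tfrac92\pi^2s\big)\Phi'(s),\qquad\frac d{dz}=\Big(1+\frac3{2s}+\cdots\Big)\frac d{ds}.$$

All these expansions contain only integer powers of $s$. Hence $V''=6s+c_1+c_2/s+\cdots$, and so $V'''=6+9/s+O(s^{-2})$. Differentiating further and substituting $s=z+O(\log|z|)$ gives (3) and (4). ∎

We record a consequence. The function $w$ is smooth in $\phi\in(0,\pi]$, because $w+2=\psi^{-1}(\kappa(\cos\phi))$ and $\kappa(\cos\phi)\in[0,1)$. On the positive axis, the estimates above can be differentiated any number of times, by Cauchy's estimates on discs of radius $z/2$. With $y=L/(s+L)$, the chain rule gives $1+w\asymp s$ and

$$w=s+\mathcal O(s^{1/4}),\qquad\frac L{U(w+L)}=y\big(1+\mathcal O(L^{-3/4})\big),\qquad\frac{L^3}{D(w+L)}=y^3\big(1+\mathcal O(L^{-3/4})\big). \tag{8}$$

It also gives $G=\mathcal O(\|G\|_{\mathcal B}/s)$ for $G\in\mathcal B$. Conversely, a function that is smooth in $w\in[0,\infty)$ and is $\mathcal O(s^{-7/4})$ belongs to $\mathcal B$.

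### A.3. Proof of Theorem 2

**Lemma 1 (Density).** *If $\sum_{l\in S}l^{-1/2}=\infty$, then $\mathcal V(S)\cap\mathcal B$ is dense in $\mathcal B$.*

**Proof.** Discard the $l\le R$. Let $\lambda\in\mathcal B^*$ annihilate $\mathcal V(S)\cap\mathcal B$, and extend it complex-linearly. By (4), the map $z\mapsto V^{(4)}(\cdot+z)$ is holomorphic from $\Omega$ to $\mathcal B$, and its norm grows at most polynomially. Let $Q$ be a fourth primitive of $z\mapsto\lambda(V^{(4)}(\cdot+z))$ on $\Omega$. It also has polynomial growth.

A fourth divided difference is an integral of the fourth derivative against a compactly supported weight. Hence, for any five nodes in $S$, we have $[l_0,\dots,l_4]V\in\mathcal V(S)\cap\mathcal B$ and

$$[l_0,\dots,l_4]Q=\lambda([l_0,\dots,l_4]V)=0.$$

So $Q$ agrees on $S$ with a cubic polynomial $P$. For large $n$, the function $\zeta^{-n}(Q-P)(\zeta^2)$ is bounded on $\operatorname{Re}\zeta>\sqrt R$. Its zeros $\sqrt l$ violate the Blaschke condition, so it vanishes. Therefore $\lambda(V^{(4)}(\cdot+z))=0$ for all $z\in\Omega$.

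Let $\Gamma\subset\Omega$ consist of the two rays $2R+e^{\pm2\pi i/3}[0,\infty)$, oriented upward. For $\xi>0$, shifting the contour gives

$$\frac1{2\pi i}\int_\Gamma e^{\xi z}V^{(4)}(w+z)\,dz=\ell(\xi)e^{-\xi w},\qquad\ell(\xi):=\frac1{2\pi i}\int_\Gamma e^{\xi z}V^{(4)}(z)\,dz.$$

The first integral converges in $\mathcal B$, so $\ell(\xi)\lambda(e^{-\xi w})=0$. By Fubini's theorem and Cauchy's formula, the Laplace transform of $\ell$ is $V^{(4)}$ on $(2R,\infty)$. Thus $\ell\ne0$ on some interval. Since $\lambda(e^{-\xi w})$ is analytic in $\xi>0$, it vanishes for all $\xi>0$.

Compactly supported functions are dense in $\mathcal B$. Each has the form $e^{-w}h(e^{-w})$ with $h\in C^{d+2}[0,1]$. Approximating $h$ by polynomials in $C^{d+2}$ gives $\lambda=0$. ∎

**Lemma 2 (Domination).**

*(a) Let $m\ge0$. Suppose that $|h^{(i)}(v)|\le(1+v)^{-d-1}$ on $[0,\infty)$ for $i\le d+2m+2$, and that $h^{(i)}(0)=0$ for odd $i<2m$. Then $\pm h(bt)\preceq C_{d,m}M_m(bt)$ for every $b>0$.*

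*(b) Let $E(t)=\int e^{-bt}\nu(db)$, where $\nu$ is the unit point mass at $1$ plus a probability measure on $(0,\infty)$. If $e$ is continuous and $|(\phi\partial_\phi)^ie|\le-tE'(t)$ for $0\le i\le d+2$, then $\pm e\preceq C_dE$.*

**Proof.** By Bochner's theorem, it suffices to compare radial Fourier transforms on $\mathbb R^d$.

(a) By scaling, take $b=1$. The Taylor polynomial of $h$ of degree $2m$ is even. Its product with $\chi$ is therefore smooth and compactly supported on $\mathbb R^d$, and we may subtract it. For $i\le d+2m+2$, the remainder has $i$-th partial derivatives bounded by $C|x|^{2m+1-i}$ for $|x|\le1$, and by $C|x|^{-d-1}$ for $|x|\ge1$.

For $|\xi|\ge1$, split the remainder with $\chi(|\xi||x|)$. The inner part has $L^1$ norm at most $C|\xi|^{-d-2m-1}$. The derivatives of order $d+2m+2$ of the outer part have $L^1$ norm at most $C|\xi|$. Integration by parts bounds the transform by $C(1+|\xi|)^{-d-2m-1}$, as required.

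(b) The part $(1-\chi(t))e$ is a compactly supported function of $\bar t$ with bounded $C^{d+2}$ norm. By (a) and reflection, it is dominated by $Ce^{-t}\preceq CE$.

Split $\chi(t)e$ smoothly into pieces supported on $\frac1{2a}\le t\le\frac2a$, for $a=1,2,4,\dots$. After $d+2$ integrations by parts, the transform of piece $a$ is at most

$$C\int\frac ba\,e^{-b/(2a)}a^{-d}\Big(1+\frac{|\xi|}a\Big)^{-d-2}\nu(db)\le C\int b\,a^{-d-1}\Big(1+\frac{b+|\xi|}a\Big)^{-d-2}\nu(db).$$

The sum over $a$ is at most $C\int b\,(b+|\xi|)^{-d-1}\nu(db)$. This is comparable to the transform of $E$. ∎

The same Fourier transforms show that, for $b\ge1$,

$$e^{-bt}\preceq b\,e^{-t},\qquad M_m(t)\preceq b^dM_m(bt). \tag{9}$$

**Proof of Theorem 2.** We follow Algorithm 1.

*Step 1.* Truncate the Gegenbauer series of $F$ to get a polynomial $P\succeq0$ within $\varepsilon$ of $F$. Put $F_1=P+\varepsilon e^{-t}$ and $e_\tau=(F_1-F_1(-1))\chi(\bar t/\tau)$. Near $u=-1$, $F_1$ is smooth in $1+u=\bar t^2/2$. Hence $e_\tau=\tau^2h_\tau(\bar t/\tau)$, where $h_\tau$ is supported in $[0,1]$ and bounded in $C^{d+2}$ as $\tau\to0$. Lemma 2(a), reflection and (9) give $\pm e_\tau\preceq C\tau e^{-t}$. For small $\tau$, the function $F_0=F_1-e_\tau$ has all the required properties.

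*Steps 2 and 3.* The functions $B_0,B_1,B_2$ are averages of translates of $V'''/6$, $V''/6$ and $V'/3$. By (3) and (8),

$$B_0=1+\frac3{2s}+\mathcal O(s^{-7/4}),\qquad B_1=s+\mathcal O(s^{1/4}),\qquad B_2=s^2+\mathcal O(s^{5/4}).$$

Since $\varepsilon t=3\beta/(2s)$, the target in Step 3 is $\mathcal O(s^{-7/4})$. It is smooth at $w=0$ because $F_0$ is constant there. So it lies in $\mathcal B$, and Lemma 1 provides $G$. Write

$$H:=G-\beta(B_0-1)=F_0-F_0(1)+e,\qquad\|e\|_{\mathcal B}\le\gamma.$$

*Step 4.* Since $1+s/L=1/y$,

$$G-\beta(B_0+2B_1/L+B_2/L^2)=H-\beta y^{-2}+\mathcal O(L^{-3/4}y^{-2}).$$

We also have $\Theta_L^{(L)}=\psi(w+L)=1+\mathcal O(y^2/L^2)$ and $H(1-y^3)=\mathcal O((1-y)/s)=\mathcal O(y/L)$. Substituting these estimates and (8) into (6) gives

$$\mathcal A_L=F_0+\beta(1-y)+e+\mathcal O(L^{-3/4}y). \tag{10}$$

Let $E=e^{-t}+1-y$. The function $1-y=(1+Lt/3\pi)^{-1}$ is the Laplace transform of an exponential law, so Lemma 2(b) applies to $E$. Moreover,

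$$\omega:=-tE'(t)=te^{-t}+y(1-y).$$

Since $t\le2$, we have $1/s\le C\omega$. We also have $y\le CL^{1/2}\omega$. For $s\ge L$ this follows from $1-y\ge\frac12$. For $s\le L$ it follows from

$$\frac1s+y(1-y)\ge\frac1s+\frac s{4L}\ge L^{-1/2}.$$

By Lemma 2(b), the last two terms of (10) are dominated by $(C\gamma+C'L^{-1/4})E$, where $C$ does not depend on $G$. Choose $\gamma$ small and then $L$ large, so that this factor is at most $\varepsilon/4$. Since $F_0+\beta(1-y)\succeq\frac\varepsilon2E$, we obtain

$$\mathcal A_L\succeq\tfrac\varepsilon4E\succeq\tfrac\varepsilon4e^{-t}.$$

Hence $\mathcal A_L$ is strictly positive definite. Finally, (10) gives $\|\mathcal A_L-F\|_\infty\le10\varepsilon$, and we rescale $\varepsilon$. ∎

### A.4. Proof of Theorem 3

We use the following theorem of Borwein & Erdélyi (1997). Let $0=\lambda_0<\lambda_1<\cdots$ satisfy $\sum_{i\ge1}1/\lambda_i<\infty$, and let $a>0$. There is a constant $C$ such that

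$$\sup_{[0,\varrho]}|p|\le C\sup_A|p|$$

for every $p\in\operatorname{span}\{x^{\lambda_i}\}$ and every set $A\subset[\varrho,1]$ of measure at least $a$.

**Lemma 3 (Analytic Limits).** *Let $\|G\|_*=\sup_{w\ge0}(1+w)^{-3}|G(w)|$. If $\sum_{l\in S}l^{-1/2}<\infty$, every element of the $\|\cdot\|_*$-closure of $\mathcal V(S)$ is real-analytic on $(0,\infty)$.*

**Proof.** It suffices to treat a subspace of finite codimension in $\mathcal V(S)$. Indeed, the sum of a closed subspace and a finite-dimensional one is closed, and every element of $\mathcal V(S)$ is analytic. Put $c=2\sqrt R$ and discard the $l$ with $\sqrt l<c+3$.

*Step 1: the transform of one translate.* For $\xi\ge1$ and $\operatorname{Re}\zeta\ge c$, we claim that

$$\int_{\mathbb R}V^{(7)}(v^2+\zeta^2)e^{i\xi v}dv=\frac{9\pi}{16}\,\xi^4\zeta^{-5}e^{-\xi\zeta}\big(1+k_\xi(\zeta)\big),\qquad|k_\xi(\zeta)|\le Ce^{c\xi}|\zeta|^{-3/4}. \tag{11}$$

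By (4), $V^{(7)}(z)=216z^{-5}+O(|z|^{-23/4})$. For the first term, the residue at $v=i\zeta$ gives the main term of (11), with relative error $O(1/|\zeta|)$.

For the remainder, move the contour to $\operatorname{Im}v=\operatorname{Re}\zeta-c$. The argument stays in $\Omega$, because

$$\rho(v^2+\zeta^2)\ge\rho(\zeta^2)-\rho(-v^2)=(\operatorname{Re}\zeta)^2-(\operatorname{Im}v)^2\ge c^2.$$

The new line has distance at least $c$ from both points $\pm i\zeta$, and the larger of the two factors $|v\pm i\zeta|$ is at least $|\zeta|$. The integral of the remainder is therefore at most $Ce^{c\xi}|e^{-\xi\zeta}||\zeta|^{-23/4}$. This proves (11).

Since $\frac34>\frac12$, the function $k_\xi$ belongs to the Hardy space $H^2(\operatorname{Re}\zeta>c)$, and it depends continuously on $\xi$. By the Paley–Wiener theorem,

$$k_\xi(\zeta)=\int_0^\infty K(\xi,\tau)e^{(c-\zeta)\tau}d\tau,\qquad\|K(\xi,\cdot)\|_{L^2}\le Ce^{c\xi}.$$

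For $G=\sum a_lV(\cdot+l)$, put $h_j(v)=G^{(j)}(v^2)$ and $p(\xi)=\sum a_ll^{-5/2}e^{-\xi\sqrt l}$. Then, for $\xi\ge1$,

$$\widehat h_7(\xi)=\frac{9\pi}{16}\,\xi^4\Big(p(\xi)+\int_0^\infty K(\xi,\tau)e^{c\tau}p(\xi+\tau)\,d\tau\Big). \tag{12}$$

*Step 2: exponential decay.* Write $\|\cdot\|$ for the norm of $L^2(1,2)$. The function $e^{(c+2)\xi}p(\xi)$ is a Müntz polynomial in $e^{1-\xi}$ with exponents $\sqrt l-c-2$. Also, $|p|\le2\|p\|$ on at least three quarters of $(1,2)$. The Borwein–Erdélyi inequality gives

$$|p(\xi)|\le Ce^{-(c+2)\xi}\|p\|\qquad(\xi\ge2). \tag{13}$$

In particular, $\|e^{c\xi}p\|_{L^2(1,\infty)}\le C\|p\|$. The kernel $K$ is square-integrable on $(1,2)\times(0,\infty)$. So the integral in (12) is a compact operator from the space of these $p$, normed by $\|\cdot\|$, into $L^2(1,2)$.

On a subspace of finite codimension, this operator has norm at most $\frac12$. There $\|p\|\le C\|\widehat h_7\|$, and (12) and (13) give

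$$|\widehat h_7(\xi)|\le C\xi^4e^{-2|\xi|}\,\|\widehat h_7\|\qquad(|\xi|\ge2). \tag{14}$$

Negative $\xi$ are covered because $\widehat h_7$ is real and even.

*Step 3: control by $\|G\|_*$.* Since $h_j'=2vh_{j+1}$, we have $\widehat h_0=T^7\widehat h_7$ as distributions on $\xi\ne0$, where $T=\frac2\xi\partial_\xi$. Impose seven more linear conditions, namely that $\widehat h_7$ is orthogonal in $L^2(1,2)$ to

$$\ker T^7=\operatorname{span}\{1,\xi^2,\dots,\xi^{12}\}.$$

Let $T^*$ be the formal adjoint, and solve $(T^*)^7\varphi=\widehat h_7$ on $(1,2)$ with zero Cauchy data at $1$. By the orthogonality, the data at $2$ vanish too. So $\varphi\in H_0^7(1,2)$ and $\|\varphi\|_{H^7}\le C\|\widehat h_7\|$. Since $|h_0(v)|\le(1+v^2)^3\|G\|_*$,

$$\|\widehat h_7\|^2=\langle\widehat h_0,\varphi\rangle\le C\,\|(1+v^2)^{-7/2}h_0\|_{L^2(\mathbb R)}\|\varphi\|_{H^7}\le C\|G\|_*\|\widehat h_7\|.$$

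Thus (14) holds with $\|G\|_*$ in place of $\|\widehat h_7\|$.

*Step 4: continuation.* Let $\chi_0(\xi)=\chi(|\xi|/4)$, with inverse transform $\check\chi_0$. Fourier inversion gives

$$h_0(v)=(h_0*\check\chi_0)(v)+\frac1{2\pi}\int_{|\xi|\ge2}\widehat h_7(\xi)\,(T^*)^7\big[(1-\chi_0(\xi))e^{-i\xi v}\big]\,d\xi.$$

Both terms are holomorphic on $|\operatorname{Im}v|<1$, and on compact subsets they are bounded by $C\|G\|_*$. So if $G_n\to G$ in $\|\cdot\|_*$ with $G_n$ in our subspace, the continuations of $G_n(v^2)$ converge locally uniformly on this strip. Hence $G$ is analytic on $(0,\infty)$. ∎

**Proof of Theorem 3.** Let $\mathcal A_i\in\mathcal W_{L_i}(S)$ converge uniformly to $F$. If some depth $L$ occurs infinitely often, then $F\in\mathcal W_L(S)$, which consists of functions analytic on $(-1,1)$.

Otherwise, pass to a subsequence with $\sum L_i^{-1/2}<\infty$, and put $S'=S\cup\{L_i\}$. By (2), $G_i=\mathcal A_i\,D(w+L_i)/L_i^3$ belongs to $\mathcal V(S')$. By (3), $\|D(w+L)/L^3-1\|_*\to0$. Hence $\|G_i-F\|_*\to0$. Lemma 3, applied to $S'$, shows that $F$ is analytic in $w>0$, that is, in $u\in(-1,1)$. ∎

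### A.5. Proof of Theorem 4

**Part i).** Put $r=d+2m+2$, $q=r+d+2$ and $v=L/s=Lt/(3\pi)$, so that $y=v/(1+v)$. We use the norm $\|h\|_\circ=\max_{i\le r}\sup_{v\ge0}(1+v)^{d+1}|h^{(i)}(v)|$.

*Step 1: the target.* Write $M_m(v)=1-\alpha_2v^2+\alpha_4v^4+O(v^5)$. Here $\alpha_2,\alpha_4>0$, since they are multiples of moments of the spectral density. Set

$$b=\sqrt{3\alpha_2/\alpha_4},\qquad Q(y)=M_m\Big(\frac{by}{1-y}\Big).$$

Then $Q$ is smooth on $[0,1]$ and vanishes to infinite order at $1$. Its $y^4$ coefficient at $0$ is $-3\alpha_2b^2+\alpha_4b^4=0$.

Given $\gamma>0$, choose a polynomial $P$ with $\|P-Q\|_{C^q[0,1]}\le\gamma$ whose derivatives of order at most $q$ agree with those of $Q$ at $0$ and $1$. This is possible by Weierstrass approximation followed by a small Hermite correction. Taylor's formula at $1$ gives

$$\|P(y)-M_m(bv)\|_\circ\le C_{d,m}\gamma. \tag{15}$$

Take $J\ge\max(\deg P,2q+1)$. Let $\mathcal P$ be the space of polynomials of degree at most $J$ with no $y^4$ term, so that $P\in\mathcal P$.

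*Step 2: the last layers.* For $0\le i<J$, put $\Delta_i=\sum_j(-1)^j\binom ij\Theta^{(L)}_{L-j}$. Near $t=0$, both $u=1-t^2/2$ and $\kappa'=1-\frac2\pi\arcsin(t/2)$ are holomorphic in $t$, and a layer acts biholomorphically on $t$. So $\Delta_i$ is a holomorphic function of $\tau=1/U(w+L)$ near $0$, and this function does not depend on $L$.

By (2)–(4), its leading term is $c_i\tau^{n_i}$ with $c_i\ne0$, where $n_i=i$ for $i\le3$ and $n_i=i+1$ for $i\ge4$. These exponents are exactly the degrees that occur in $\mathcal P$.

Put $y_L=L\tau$. Define a linear map $\iota_L$ on $\mathcal P$ by sending the monomial of degree $n_i$ to $L^{n_i}\Delta_i/c_i$, regarded as a function of $y_L$. As $L\to\infty$, $\iota_L\tilde P\to\tilde P$ uniformly on the complex disc of radius $3$, for each $\tilde P\in\mathcal P$.

As a function of $v$, $y_L$ converges to $y$ in $C^r$ on compact intervals, and its derivatives up to order $r$ are uniformly bounded where $t\le1$. For $v\ge\frac18$ this follows from (8). For complex $|v|\le\frac14$ we have $|s|\ge4L$, so $g^{L-1}(s)=s+L+O(1)$. Hence $y_L=L/g^{L-1}(s)\to y$ uniformly on that disc, and the derivatives converge on $[0,\frac18]$.

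Let $y_*$ be the value of $y_L$ at $\phi=\pi$, where $w=0$. Then $y_*\to1$. For $z\ge L$ and $i\ge1$ we have $\partial_z^i(L/U)=O(L^{-i})$, and also $w\le Cs$. Therefore

$$|y_L-y_*|\le\frac C{1+v}\ \text{ everywhere},\qquad y_L-y_*=\mathcal O(1/L)\ \text{ where }t\ge\tfrac12. \tag{16}$$

*Step 3: exact cancellation.* Define $\Lambda_L:\mathcal P\to\mathbb R^{q+m}$ as follows. Its first $q$ entries are the derivatives of $\iota_L\tilde P$ at $y_*$ of orders $0,\dots,q-1$. Its last $m$ entries are the odd $v$-derivatives of $(\iota_L\tilde P)(y_L)$ at $v=0$ of order below $2m$.

By Step 2, $\Lambda_L$ converges to a map $\Lambda$, and $\Lambda P=0$. The $i$-th $v$-derivative of $\tilde P(y)$ at $0$ is $\tilde P^{(i)}(0)$ plus a combination of lower derivatives. Hermite interpolation, with the even derivatives at $0$ up to order $2m$ set to zero, therefore shows that $\Lambda$ is onto. Consequently there are $P_L\to P$ in $\mathcal P$ with $\Lambda_LP_L=0$. Put $\mathcal A=(\iota_LP_L)(y_L)$. This is a WNTK supported on the last $J$ layers.

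*Step 4: comparison.* The function $\iota_LP_L$ has a zero of order at least $q$ at $y_*$. By (16), the $v$-derivatives of $\chi(t)\mathcal A$ up to order $r$ are $O((1+v)^{-d-2})$, uniformly in $L$. Together with convergence on compact intervals, this gives $\|\chi(t)\mathcal A-P(y)\|_\circ\to0$. The transforms of $M_m(v)$ and $M_m(bv)$ are comparable, so (15) and Lemma 2(a) give

$$\pm\big(\chi(t)\mathcal A-M_m(bv)\big)\preceq(C_{d,m}\gamma+o(1))\,M_m(bv).$$

By (16), the remaining part $(1-\chi(t))\mathcal A$ is $\mathcal O(L^{-q})$. It vanishes to order at least $q>2m$ at $\phi=\pi$. By Lemma 2(a), reflection and (9), it is dominated by

$$CL^{-q}M_m(t)\preceq CL^{d-q}M_m(bv).$$

Taking $\gamma$ small and then $L$ large proves i), with $c=b/(3\pi)$.

**Part ii).** The orders $d/2$ and $d/2+1$ occur by the results quoted in Section 2. The others occur by i).

For the converse, suppose that $e$ is smooth in $\phi\in[0,\pi]$ and that its odd derivatives of order below $2m$ vanish at both ends. Note that $t$ is odd in $\phi$, and $\bar t$ is odd in $\pi-\phi$. Applying Lemma 2(a) to $\chi(t)e$ and to the reflection of $(1-\chi(t))e$ gives

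$$|\mu_k(e)|\le C(1+k)^{-d-2m}. \tag{17}$$

The function $M_m(t)$ is even about $\phi=\pi$. So (17), with $m+1$ in place of $m$, shows that $M_m^{(2m+1)}(0)\ne0$.

Every WNTK is smooth in $\phi\in[0,\pi]$. At $0$ this follows from holomorphy in $t$. At $\pi$ it follows from the formulas for $\kappa$ and $\kappa'$, because $\kappa(-1)=0$. If all odd derivatives of $\mathcal A$ vanish at both ends, then $\mu_k(\mathcal A)$ decays faster than every power, and no Sobolev space arises.

Otherwise, let $2m+1$ be the least odd order with a nonzero derivative at one of the ends. There are constants $c_+$ and $c_-$, not both zero, such that $\mathcal A-c_+M_m(t)-c_-M_m(\bar t)$ satisfies (17) with $m+1$ in place of $m$. Hence

$$\mu_k(\mathcal A)=\big(c_++(-1)^kc_-+O(k^{-2})\big)\,\mu_k(M_m(t)).$$

Along at least one parity, $|\mu_k(\mathcal A)|\asymp k^{-d-2m}$ for large $k$. So if the RKHS is $H^\alpha$, then $\alpha=d/2+m$. ∎
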